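# Nonparametric Active Learning Without a Model: One Data Set for Every Class

Claude

*Autonomous unpublished manuscript*

**Abstract:** Active learning methods choose their label requests with a particular model in mind. This article shows that, in the high-noise range of Tsybakov's condition, the model is not needed. A simple relabeling rule, which looks at nothing but the labels, gathers one data set from which every convex or truncation-closed class of regression functions can afterwards be learned at its minimax active rate, up to a logarithmic factor. We determine that rate up to constants for every such class, and show that the price of not knowing the class is governed exactly by a Kraft inequality. The same data are nearly optimal for misspecified classes. For symmetric convex classes we also determine the best model-free rate at every noise level. Repeated labels can be replaced by single labels of nearest neighbors.

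**AMS 2000 subject classifications:** Primary 62L05, 68Q32, 62H30; secondary 62L10, 62C20, 62G08.

**Keywords and phrases:** active learning, sample reusability, repeated labeling, Tsybakov noise, scale-sensitive dimension, minimax rates.

## 1. Introduction

In active learning, an algorithm decides sequentially which points of an unlabeled pool should be labeled. Its aim is to reach a small classification risk with fewer labels than random sampling requires. The decisions are normally guided by a model, such as a hypothesis class or a smoothness assumption. This has a practical drawback. Labeled data usually outlive the model for which they were collected, and data selected for one model can be worse than random data for the next [20, 23].

Hanneke [11] proposed a strategy called TicToc, which requests many labels around a seed point and stops when a sequential test succeeds or a cut-off is reached. He proved it nearly minimax optimal for Hölder regression functions, and noted that it saves the same fraction of labels as is possible for VC classes. His paper closes by remarking that, for noise exponents $\alpha<2/3$, the seeds may as well be chosen at random. This suggests a question that goes well beyond Hölder classes. Can labels be collected once, with no model at all, so that the data are optimal for every model proposed later?

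We show that they can, using the following rule. Draw a random point and request labels for it until the votes are either tied or clearly unbalanced. Discard the point if they are tied, and keep it with its majority label otherwise. By symmetry, discarding ties lowers the error rate of every classifier by exactly the same amount. The retained data therefore have no selection bias, and they are almost free of noise.

For $\alpha<1/2$ we prove that these data attain the minimax active rate, with unrestricted marginals, for all convex or truncation-closed classes at once. The only loss comes from dividing the budget among logarithmically many cut-offs, and we prove that this loss is unavoidable. We then study all $\alpha$, and find that the threshold $2/3$ in Hanneke's remark is a limit of every model-free rule.

## 2. Main Results

Let $P$ be the distribution of $(X,Y)\in\mathcal X\times\{-1,1\}$. Write $P_X$ for its marginal, $\eta(x)=\mathbb E[Y\mid X=x]$ for its regression function, and $f^\star=\operatorname{sign}\eta$, with $f^\star=1$ where $\eta=0$. The excess risk of a classifier $f$ is
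$$\mathcal E(f)=\mathbb E\big[\,|\eta(X)|\,\mathbb 1[f(X)\ne f^\star(X)]\,\big].$$

An *acquisition rule* has access to an unlimited i.i.d. pool from $P_X$ and makes at most $n$ sequential requests. A request at a pool point $x$ returns a fresh label with mean $\eta(x)$. A point may be requested repeatedly; Section 4.3 treats the protocol with one label per point. A *learner* maps the resulting record to a classifier, possibly at random.

We call a rule *blind* if its decisions depend only on the labels it has received. All rules in our upper bounds are blind. The rules in our lower bounds may use the pool, the marginal and the noise parameters.

**Tsybakov's noise assumption** Fix $a\ge1$ and $\alpha\in(0,1)$, and put $\kappa=\alpha/(1-\alpha)$, so that $1+\kappa=1/(1-\alpha)$. We write $P\in\mathrm{TN}(a,\alpha)$ if
$$P_X(|\eta|\le t)\le a^{1+\kappa}\,t^\kappa\qquad\text{for all }t>0.$$
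For a class $\mathcal F$ of functions $\mathcal X\to[-1,1]$, let $\mathcal P(\mathcal F)$ consist of all $P\in\mathrm{TN}(a,\alpha)$ with $\eta\in\mathcal F$. The marginal is unrestricted. The minimax active risk is
$$R_n^\star(\mathcal F)=\inf\ \sup_{P\in\mathcal P(\mathcal F)}\mathbb E\,\mathcal E(\hat f),$$
where the infimum is over rules and learners that both know $\mathcal F$.

**Margin dimension** Points $x_1,\dots,x_k$ are *$\gamma$-shattered* by a class $\mathcal F$ of real functions if, for each $\sigma\in\{-1,1\}^k$, some $\eta\in\mathcal F$ has $\sigma_j\eta(x_j)\ge\gamma$ for all $j$. Let $d_{\mathcal F}(\gamma)$ be the supremum of such $k$. This is the fat-shattering dimension at level zero. Define the critical margin
$$\gamma_n=\gamma_n(\mathcal F)=\inf\{\gamma\ge n^{-1/2}:\ d_{\mathcal F}(\gamma)\le n\gamma^2\}\ \le 1 .$$

**Regular classes** Lower bounds under Tsybakov's condition need somewhere to put the mass that lies far from the decision boundary. For the lower bounds we therefore adjoin to the domain $\mathcal X_0$ of a class countably many *easy points*, at which all of its members equal $1$. This does not change $d_{\mathcal F}$.

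We call $\mathcal F$ *regular* if, on $\mathcal X_0$, it is either convex or closed under the truncations $\eta\mapsto\max\{-t,\min\{\eta,t\}\}$, $t>0$. It is *symmetric* if, on $\mathcal X_0$, it is closed under negation. The $[-1,1]$-valued members of any norm ball form a symmetric convex class. For a set $\mathcal C$ of classifiers, $\mathcal F_{\mathcal C}=\{\eta:\operatorname{sign}\eta\in\mathcal C\}$ is regular, and its margin dimension at every $\gamma\le1$ is the VC dimension of $\mathcal C$.

Unless stated otherwise, the constants $c,C>0$, and those implicit in $\lesssim$, depend only on $(a,\alpha)$. We assume that singletons are measurable and make the customary measurability assumptions on classes. The following is the main result.

**Theorem 1.** *Let $\alpha<1/2$, and let $w=(w_i)_{i\ge2}$ be nonnegative weights with $\sum_iw_i\le1$. Let the data be gathered by the blind rule* Collect$(n,w)$ *of Section 4.*

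*(i) For every class $\mathcal F$ there is a learner, not depending on $(a,\alpha)$, whose output from these data satisfies*
$$\sup_{P\in\mathcal P(\mathcal F)}\mathbb E\,\mathcal E(\hat f)\le C\left(\frac{\gamma_n^2}{w_i}\right)^{\frac{1+\kappa}2},\qquad\text{where } i=\lceil\log_2(4n\gamma_n^2)\rceil .$$

*(ii) For every regular $\mathcal F$ with $d_{\mathcal F}(n^{-1/2})\ge1$,*
$$c\,\gamma_n^{1+\kappa}\le R_n^\star(\mathcal F)\le C\,\gamma_n^{1+\kappa}.$$

*For $\alpha=1/2$, both statements hold with the upper bounds multiplied by $\log^2(2n)$.*

The *uniform weights* are $w_i=1/L$ for $2\le i\le L=\lceil\log_2(4n)\rceil$. With them, one data set is within a factor $CL^{(1+\kappa)/2}$ of minimax for all the classes in (ii). With $w_i=i^{-2}$, it attains the exact minimax rate in $n$ for every VC class.

If $d_{\mathcal F}(\gamma)\asymp\gamma^{-p}$, the minimax rate is $n^{-(1+\kappa)/(p+2)}$. For instance, $p=D/\beta$ for a $\beta$-Hölder ball on $[0,1]^D$, and $p=2$ for linear functionals of norm at most one on the unit ball of $\ell_2$.

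In terms of label complexity, excess risk $\varepsilon$ is attained with $C\max\{1,d_{\mathcal F}(c\varepsilon^{1-\alpha})\}\,\varepsilon^{-(2-2\alpha)}$ requests. Passive learning of a regular class needs $c\,d_{\mathcal F}(C\varepsilon^{1-\alpha})\,\varepsilon^{-(2-\alpha)}$ examples (see the remark after Lemma 11). So, up to the constant in the scale, the saving $\varepsilon^\alpha$ that [11] observed for Hölder and VC classes is shared by all regular classes.

The condition $\sum_iw_i\le1$ is a Kraft inequality. The next result shows that it is necessary. Note that a class of VC dimension $2^j\le n$ has $\gamma_n^2=2^j/n$.

**Theorem 2.** *Let $\mathcal X_0$ be infinite and $\alpha\in(0,1)$. Let $I$ be a finite set of nonnegative integers, with weights $w_j\ge2^j/n$ satisfying $\sum_{j\in I}w_j\ge1$. For every acquisition rule there are $j\in I$ and a class $\mathcal C$ of VC dimension $2^j$ such that every learner has*
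$$\sup_{P\in\mathcal P(\mathcal F_{\mathcal C})}\mathbb E\,\mathcal E(\hat f)\ge c\left(\frac{2^j}{nw_j}\right)^{\frac{1+\kappa}2}.$$

Equal weights on $0\le j<\frac12\log_2n$ show that the factor $L^{(1+\kappa)/2}$ above cannot be improved by any rule.

A model proposed after the data were collected may well be wrong. The same data remain nearly optimal in that case, and ordinary empirical risk minimization suffices.

**Theorem 3.** *Let $\alpha<1/2$, $n\ge2$ and $\delta\in(0,1)$, and gather the data by* Collect *with uniform weights. For every class $\mathcal C$ of VC dimension $d\ge1$, there is a learner with output $\hat h\in\mathcal C$ and the following property. For every $P\in\mathrm{TN}(a,\alpha)$, with $\nu=\inf_{h\in\mathcal C}\mathcal E(h)$, with probability at least $1-\delta$,*
$$\mathcal E(\hat h)-\nu\le C\left(\nu^\alpha\Delta^{1/2}+\Delta^{\frac{1+\kappa}2}\right),\qquad \Delta=\frac{(d\ln n+\ln(1/\delta))\ln n}{n}.$$
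*Conversely, let $\mathcal X_0$ be infinite, $d\le n$ and $\nu\in(0,1]$. There is a class $\mathcal C$ of VC dimension $d$ such that every rule and learner, even knowing $\mathcal C$, have*
$$\mathbb E\,\mathcal E(\hat f)-\inf_{\mathcal C}\mathcal E\ge c\left(\nu^\alpha(d/n)^{1/2}+(d/n)^{\frac{1+\kappa}2}\right)$$
*for some $P\in\mathrm{TN}(a,\alpha)$ with $\inf_{\mathcal C}\mathcal E\le\nu$.*

Finally, we turn to arbitrary $\alpha$. A rule with no model must cope with a class wherever that class is placed in the instance space. Define a *copy* of $\mathcal F$ by a set $S\subseteq\mathcal X$, a map $\pi:S\to\mathcal X_0$ and a fixed function $\eta_0$. The copy consists of the functions that equal $\eta\circ\pi$ on $S$, for some $\eta\in\mathcal F$, and equal $\eta_0$ elsewhere. For a rule that knows it, a copy is no harder than $\mathcal F$. Put $\lambda=\max\{2-\kappa,0\}$ and
$$\psi_n=\sup_{0<t\le1}\ t\cdot\min\left\{t^\kappa,\ \frac{d_{\mathcal F}(t)}{n\,t^{\lambda}}\right\}.$$

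**Theorem 4.** *Let $\alpha\in(0,1)$ and $n\ge2$. Let $\mathcal F$ be symmetric and convex, with $d_{\mathcal F}(\gamma_0)\ge1$ for some $\gamma_0>0$. Constants may depend also on $\gamma_0$.*

*(i) From the data of the blind rule of Section 4.2, every copy of $\mathcal F$ can be learned with expected excess risk at most $C(\ln n)^C\psi_n$.*

*(ii) For every acquisition rule there is a copy of $\mathcal F$ on which every learner has worst-case expected excess risk at least $c\,\psi_n$.*

**Corollary 5.** *Let $\mathcal F$ be as in Theorem 4.*

*(a) If $\alpha\le2/3$, then $\psi_n\le C\max_{m\le n}\frac mnR_m^\star(\mathcal F)$. Hence every rate $n^{-r}$ with $r\le1$ that is attainable with knowledge of $\mathcal F$ is attained blindly, up to logarithmic factors.*

*(b) If $d_{\mathcal F}(t)\asymp t^{-p}$ as $t\to0$, then $\psi_n\asymp n^{-r}$ with $r=\min\left\{1,\ \frac{1+\kappa}{p+\max\{2,\kappa\}}\right\}$.*

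For Hölder classes with $\beta\le1$, a rule that knows the class attains the exponent $(1+\kappa)/(p+2)$ for all $\alpha$, by repeatedly labeling one point in each cell of a grid (compare [18]). Thus, for $\alpha>2/3$, every model-free rule loses a polynomial factor.

## 3. Relation to Prior Work

Kääriäinen [16] used repeated requests and a sequential test to remove bounded noise. Hanneke and Yang [14] added cut-offs to handle Tsybakov noise. They proved that, for $\alpha\le1/2$, every class of VC dimension $d$ has label complexity $d\varepsilon^{-(2-2\alpha)}$ up to logarithmic factors. Their method uses the class to choose its requests. Hanneke [11] distilled the strategy into TicToc. Random seeds, tiered cut-offs and nearest-neighbor surrogates are all taken from that paper, and the rule of Section 4.2 is essentially its random-seed variant, run at every cut-off.

For Hölder classes, the passive rates are due to Audibert and Tsybakov [3]. Active rates were obtained by Minsker [21], Hanneke [11], and Locatelli, Carpentier and Kpotufe [18]. The last of these covers unrestricted marginals, and Theorem 1(ii) recovers its exponent without logarithmic factors. The optimality statements here concern unrestricted marginals, so they do not subsume the strong density results of [11, 21].

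Bounds for general nonparametric classes, such as those in [17, 26], involve a disagreement coefficient, which can cancel the saving over passive learning. For VC classes, Hanneke [12] removed this coefficient from the leading term of the agnostic bound, and Hanneke, Wang and Xu [13] obtained the exact passive rate under Tsybakov noise. We know of no earlier characterization of the active rate for all convex classes, even for rules that know the class.

The reuse of actively collected data has mostly been studied empirically [20], and van Tulder [23] argues that a selective sample cannot suit all learners. Our rules avoid that objection by labeling every point they draw and varying only the number of labels. Relabeling is common in crowdsourcing [4, 22]. Dorner and Hardt [9] show that majority votes of a fixed size are inferior to single labels for comparing classifiers. Sequential stopping is therefore an important difference.

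The cancellation of ties extends von Neumann's device for removing the bias of a coin [24]. Its output resembles cost-proportionate rejection sampling [25], with costs $|\eta(x)|$ that are never observed. The stopping boundary has the form used in [2]. Our learner is a one-inclusion predictor [15]. Such predictors were applied to partial concepts in [1, 5] and to noisy labels in [19]. The lower bounds use Assouad's method in the sequential form familiar from active learning (compare [7]).

## 4. Collecting Labels Without a Model

The main rule divides its budget among tiers, and each tier runs one subroutine with its own cut-off.

```
Algorithm: Collect
Input: Label budget n, weights w_2, w_3, ...
Output: One list of triples (X, Z, τ) for each tier
---------------------------------------------
For each i ≥ 2 such that m_i := floor(n w_i) ≥ 2^i
    T_i ← the largest power of two not exceeding m_i / 2^i
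    Run Cancel(X, T_i) on successive fresh pool points X,
        until m_i labels have been requested
    Record the triples returned by the completed calls
```

### *4.1. The* Cancel *Subroutine*

```
Subroutine: Cancel
Input: Point x, cut-off T (a power of two)
Output: Triple (x, Z, τ) with Z in {-1, 0, 1}
---------------------------------------------
For k = 1, 2, ...
    Request a label Y_k at x, and set S_k = Y_1 + ... + Y_k
    If S_k = 0, return (x, 0, k)
    If k is a power of two and S_k^2 ≥ 8 k ln(T/k), return (x, sign(S_k), k)
```

The subroutine stops by time $T$. The value $Z=0$ means that the point is discarded. Otherwise $Z=Y_1$, so the later labels serve only to decide whether the first is kept.

We measure a classifier on the output by
$$\ell(f)=\mathbb P(Z=-f(X)).$$
Lemma 7 shows that $\ell(f)=\mathcal E(f)+W$, where $W\ge0$ is small and does not depend on $f$. In particular, the loss on held-out triples estimates an upper bound on the excess risk, with no assumption on $P$.

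### *4.2. A Variant for All Noise Levels*

Let $J=\lceil\log_2n\rceil$, $m=\lfloor n/(J+1)\rfloor$, $t_j=2^{-j}$ and $b_j=\lceil1024\cdot4^j\ln n\rceil$. Tier $j\in\{0,\dots,J\}$ is run if $b_0+\dots+b_j\le m/4$. It spends $m$ labels on successive fresh points, as follows.

At each point, for $l=0,\dots,j$, request a new batch of $b_l$ labels. Stop early if the batch mean is at least $2t_l$ in absolute value. Record the last batch mean $\hat\eta$ and the number $\tau$ of labels used.

Giving half of the budget to this rule and half to Collect yields a single data set that serves all the upper bounds of Section 2, with $n$ replaced by $\lfloor n/2\rfloor$.

### *4.3. One Label per Point*

Let $\mathcal X\subseteq\mathbb R^D$, and suppose that each pool point carries only one label. Our rules use at most $n$ seeds, with at most $n$ requests at each. Reserve a separate block of $b$ pool points for each of these $n^2$ potential requests. Answer a request with the label of the seed's nearest neighbor in the corresponding block, breaking ties by index.

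**Proposition 6.** *Let $X'$ be the nearest neighbor of $X$ in one block, and put $\omega_b=\mathbb E|\eta(X')-\eta(X)|$. The substitution changes the law of the record by at most $n^2\omega_b$ in total variation. For every $P$, $\omega_b\to0$ as $b\to\infty$. Suppose moreover that $\mathcal X$ is bounded and that $\mathcal F$ lies in a Hölder ball of some positive exponent. Then $\omega_b\le C'b^{-c'}$ for all $\eta\in\mathcal F$ and all marginals, with constants depending only on $\mathcal X$ and that ball.*

*Proof.* Given the pool, a surrogate label and an ideal label can be coupled to differ with probability $|\eta(X')-\eta(X)|/2$. A union bound proves the first claim. The second is a standard consequence of Stone's lemma [8, Chapter 5].

For the third, partition $\mathcal X$ into at most $\sqrt b$ cells of diameter $O(b^{-1/(2D)})$, with masses $p_j$. The block misses the cell of $X$ with probability $\sum_jp_j(1-p_j)^b\le b^{-1/2}$. Otherwise $X'$ is within one cell diameter of $X$, and the Hölder condition applies. □

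Thus all our upper bounds hold in the single-label protocol for each $P$, once the pool is large enough. Under any common Hölder modulus they hold uniformly, with a pool of polynomial size. Smoothness then affects only the amount of unlabeled data that the substitution needs.

## 5. Analysis

### *5.1. Proof of Theorem 1*

We first analyze Cancel, then construct the learner, and then prove the lower bound.

**Lemma 7.** *Let $(X,Z,\tau)$ be the output of* Cancel$(X,T)$ *with $X\sim P_X$, and put $\gamma=T^{-1/2}$. Then $\mathbb E[Z\mid X]=\eta(X)$, and there is $W\ge0$ such that*
$$\ell(f)=\mathcal E(f)+W\qquad\text{for every classifier }f.\tag{1}$$
*If $P\in\mathrm{TN}(a,\alpha)$ with $\kappa\le1$, then*
$$W\lesssim\gamma^{1+\kappa},\qquad \mathbb P\big(Z\neq0,\ Z\eta(X)<\gamma\big)\lesssim\gamma^{1+\kappa}.\tag{2}$$
*Moreover, $\mathbb E\tau\lesssim\gamma^{\kappa-1}$ if $\kappa<1$, and $\mathbb E\tau\lesssim\log^2(2T)$ if $\kappa=1$.*

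*Proof.* Condition on $X$ and write $\theta=\eta(X)$. We have $Z=Y_1-Y_1\mathbb 1[S_\tau=0]$. Negating a label sequence that stops in a tie gives another such sequence, because the stopping rule depends only on $|S_k|$. The two sequences have the same probability, since each contains equally many labels of each sign. Their first labels are opposite. Hence $\mathbb E\big[Y_1\mathbb 1[S_\tau=0]\big]=0$, and $\mathbb EZ=\theta$.

Let $v(\theta)$ be the probability that $Z=-f^\star(X)$. Then $Z=f^\star(X)$ with probability $|\theta|+v(\theta)$. This gives (1) with $W=\mathbb E\,v(\eta(X))$.

To bound $v$, assume $\theta\ge0$ by symmetry. Below, $K$ ranges over the powers of two up to $T$, and $x_K=\sqrt{8\ln(T/K)}$. The ballot theorem [10, Chapter III] states that
$$\mathbb P(S_1,\dots,S_K\ne0\mid S_K)=|S_K|/K.\tag{3}$$
If $Z=-1$, then for some $K$ there is no tie up to time $K$, and $V_K:=-S_K/\sqrt K\ge x_K$. By (3),
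$$v(\theta)\le\sum_KK^{-1/2}\,\mathbb E\big[V_K\mathbb 1[V_K\ge x_K]\big].$$
For $x,y\ge0$ we have $V\mathbb 1[V\ge x]\le e^{(1+y)V-xy}$. Hoeffding's lemma gives $\mathbb Ee^{(1+y)V_K}\le e^{1+y^2-\theta\sqrt K}$. Taking $y=x_K/2$, we obtain
$$v(\theta)\le e\,T^{-2}\sum_KK^{3/2}e^{-\theta\sqrt K}\lesssim\gamma\min\{1,(\gamma/\theta)^3\}.$$

Now split $\mathcal X$ into $\{|\eta|\le\gamma\}$ and the shells $\{2^j\gamma<|\eta|\le2^{j+1}\gamma\}$, $j\ge0$. The noise condition gives $W\lesssim\gamma\sum_j8^{-j}(2^j\gamma)^\kappa\lesssim\gamma^{1+\kappa}$. The second probability in (2) is at most $2W+\gamma P_X(|\eta|<\gamma)$, which proves (2).

For the cost, note that $\tau\le1+\sum_{K<T}K\,\mathbb 1[\tau>K]$. If $\tau>K$, then there is no tie up to time $K$ and $|S_K|<x_K\sqrt K$. By (3),
$$K\,\mathbb P(\tau>K)\le x_K\sqrt K\ \mathbb P\big(|S_K|<x_K\sqrt K\big).$$
When $|\theta|\ge2x_K/\sqrt K$, Hoeffding's inequality bounds the last probability by $e^{-K\theta^2/8}$. Since $x_K\ge1$ for $K<T$, a decomposition into dyadic shells shows that its average over $X$ is $\lesssim(x_K/\sqrt K)^\kappa$. Therefore
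$$\mathbb E\tau\lesssim1+\sum_{K<T}K^{\frac{1-\kappa}2}\big(\ln(T/K)\big)^{\frac{1+\kappa}2}.$$
This is $\lesssim T^{(1-\kappa)/2}$ for $\kappa<1$, and $\lesssim\log^2(2T)$ for $\kappa=1$. □

The next two lemmas concern any random pair $(X,Z)$ with $Z\in\{-1,0,1\}$, and any class $\mathcal G$ of real functions. We assume that $d=d_{\mathcal G}(\gamma)$ is finite and that
$$\mathbb P\big(Z\ne0,\ Zg(X)<\gamma\big)\le q\qquad\text{for some }g\in\mathcal G.\tag{4}$$

We use a theorem of Haussler, Littlestone and Warmuth [15]. If $V\subseteq\{-1,1\}^k$ has VC dimension at most $d'$, then the hypercube edges with both endpoints in $V$ can be oriented so that every out-degree is at most $d'$.

**Lemma 8.** *There is a learner, depending only on $\mathcal G$ and $\gamma$, which from $N$ independent copies of $(X,Z)$ achieves*
$$\mathbb E\,\ell(\hat f)\le80\left(\frac{d+1}{N+1}+q\right).$$

*Proof.* Fix a sequence $x_1,\dots,x_k$. For $y\in\{-1,1\}^k$ define
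$$\rho(y)=\min_{g\in\mathcal G}\big|\{s:y_sg(x_s)<\gamma\}\big|,\qquad V_r=\{y:\rho(y)\le r\}.$$

We claim that, for integers $r\ge1$, the VC dimension of $V_r$ is at most $20(d+r)$. Suppose that $V_r$ shatters $M>20(d+r)$ coordinates. Every pattern on these coordinates is then realized with margin $\gamma$ outside some $r$ of them. For each choice of these $r$ coordinates, the patterns realized with margin $\gamma$ on the others form a family of VC dimension at most $d$. By Sauer's lemma,
$$2^M\le\binom Mr2^r\sum_{j\le d}\binom Mj\le2^{(2H(1/20)+1/20)M},$$
where $H$ is the binary entropy. As $H(1/20)<0.3$, this is a contradiction.

Orient the whole hypercube as follows. For each edge, take the least $l\ge0$ such that both endpoints lie in $V_{2^l}$, and use the orientation that [15] provides for $V_{2^l}$. The function $\rho$ changes by at most one along an edge. So the edges at $y$ use at most two values of $l$, each with $2^l\le2(\rho(y)+1)$. The out-degree of $y$ is therefore at most $80(d+1+\rho(y))$.

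To predict at $x$, insert it at a uniformly random position in the training sequence, and delete the training examples with $Z=0$. The remaining labels determine an edge of the hypercube on the remaining points, in the coordinate of $x$. Predict according to the head of this edge.

Now regard the test example as a uniformly chosen member of $N+1$ independent examples. Let $y$ be the vector of their nonzero labels. A loss occurs only when the test label is nonzero and its edge points away from $y$. So $\mathbb E\ell(\hat f)\le\mathbb E[\operatorname{outdeg}(y)]/(N+1)$. Finally, $\mathbb E\rho(y)\le(N+1)q$ by (4). □

Under a fixed budget, the number of completed examples is random and depends on the examples themselves. The next lemma deals with this dependence.

**Lemma 9.** *Let $(X_s,Z_s,\tau_s)$ be i.i.d. triples satisfying (4), with $1\le\tau_s\le T$ and $\mathbb E\tau_s=\bar\tau$. Suppose that they are observed as long as $\tau_1+\dots+\tau_s\le m$, where $m\ge4T$. There is a learner, depending only on $\mathcal G$, $\gamma$ and $m$, such that*
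$$\mathbb E\,\ell(\hat f)\le C\left(\frac{(d+1)\bar\tau}m+q\right)$$
*for a numerical constant $C$.*

*Proof.* Divide the sequence into consecutive blocks of sizes $2^r$, $r\ge0$. Let $U_r$ be the total cost of block $r$, and let $\hat f_r$ be the output of Lemma 8 on that block. Let $\hat r$ be the last fully observed block with $U_r\le m/2$; block $0$ always qualifies. The learner outputs $\hat f_{\hat r}$.

If $\hat r=r$, then block $r+1$ is either not fully observed or costs more than $m/2$. In both cases, the two events
$$A_r=\Big\{U_{r+1}+\sum_{r'<r}U_{r'}>m/2\Big\},\qquad B_r=\Big\{\sum_{r'<r}U_{r'}\le m\Big\}$$
occur. These events are jointly independent of block $r$. Put $z_r=2^r\bar\tau/m$.

The sum $U$ defining $A_r$ has at most $3\cdot2^r$ terms $\tau_s$. If $U>m/2\ge2T$, then $\sum_{s\ne s'}\tau_s\tau_{s'}\ge U^2-TU>m^2/8$. Markov's inequality gives $\mathbb P(A_r)\le72z_r^2$.

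If $z_r\ge4$, the sum defining $B_r$ has mean $\mu\ge z_rm/2\ge2m$ and variance at most $T\mu$. Chebyshev's inequality gives $\mathbb P(B_r)\le4T/\mu\le2/z_r$. So $\mathbb P(B_r)\le4/z_r$ for every $r$. By independence and Lemma 8,
$$\mathbb E\,\ell(\hat f_{\hat r})\le80\sum_{r\ge0}\min\left\{72z_r^2,\frac4{z_r}\right\}\left(\frac{(d+1)\bar\tau}{m\,z_r}+q\right).$$
Since $z_{r+1}=2z_r$, the claim follows by summing geometric series. □

All of our lower bounds use the following form of Assouad's argument.

**Lemma 10.** *Let $\sigma$ be uniform on $\{-1,1\}^k$, and let the marginal be fixed. Suppose that, given $\sigma$ and the past, flipping $\sigma_j$ affects only the answers to requests in a set $A_j$. Suppose that the conditional means of these answers lie in $[-\frac12,\frac12]$ and change by at most $\zeta$. Let $N_j$ be the number of requests in $A_j$. If*
$$\frac1k\sum_j\mathbb E[N_j\mid\sigma_j=1]\le\frac1{3\zeta^2},\tag{5}$$
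*then every estimator satisfies $\frac1k\sum_j\mathbb P(\hat\sigma_j\ne\sigma_j)\ge\frac14$.*

*For disjoint $A_j$, condition (5) holds if $\zeta^2\,\mathbb E\sum_jN_j\le k/6$. The experiment and the sets $A_j$ may depend on an auxiliary variable, independent of $\sigma$, which the estimator sees.*

*Proof.* The Kullback–Leibler divergence between signs with means $u,u'\in[-\frac12,\frac12]$ is at most $(u-u')^2/(1-u'^2)\le\frac43(u-u')^2$. By the chain rule and convexity, the divergence between the laws of the observations under $\sigma_j=1$ and $\sigma_j=-1$ is at most $\frac43\zeta^2\mathbb E[N_j\mid\sigma_j=1]$.

By Pinsker's and Jensen's inequalities, the corresponding total variation distances $\mathrm{TV}_j$ average at most $\sqrt{2/9}<\frac12$. The conclusion follows from $\mathbb P(\hat\sigma_j\ne\sigma_j)\ge(1-\mathrm{TV}_j)/2$. The sufficient condition follows from $\mathbb E[N_j\mid\sigma_j=1]\le2\mathbb EN_j$. □

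**Lemma 11.** *Let $\mathcal F$ be regular, let $x_1,\dots,x_k$ be $s$-shattered, and let $0<t\le s$. For every $\sigma\in\{-1,1\}^k$, some $\eta_\sigma\in\mathcal F$ has $\eta_\sigma(x_j)=t\sigma_j$ for all $j$. Consequently, for every $\alpha\in(0,1)$,*
$$d_{\mathcal F}(s)\ge ns^2\quad\Longrightarrow\quad R_n^\star(\mathcal F)\ge c\,s^{1+\kappa}.$$

*Proof.* For a truncation-closed class, truncate the shattering functions at $t$. For a convex class, let $Q\subset\mathbb R^k$ be the convex hull of their value vectors. For each $z\in\mathbb R^k$, the pattern $\sigma=\operatorname{sign}z$ shows that $\max_{y\in Q}\langle z,y\rangle\ge s\|z\|_1$. By separation, $Q\supseteq[-s,s]^k$.

For the second claim, take $k=\lceil ns^2\rceil$ and $t=s/5$. Give each $x_j$ mass $t^\kappa/k$, and put the remaining mass on an easy point. With regression function $\eta_\sigma$, this distribution lies in $\mathcal P(\mathcal F)$. Lemma 10 applies with $A_j=\{x_j\}$ and $\zeta=2t$, because $4t^2n\le k/6$. Taking $\hat\sigma_j=\hat f(x_j)$ shows that the average excess risk is at least $t^{1+\kappa}/4$. □

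A passive sample of size $n$ has only $nt^\kappa$ points in $\{x_1,\dots,x_k\}$ on average. For $t\le1/2$, the same proof therefore gives passive risk at least $t^{1+\kappa}/4$ whenever $24nt^{2+\kappa}\le d_{\mathcal F}(t)$. This is the passive bound quoted in Section 2.

*Proof of Theorem 1.* (i) Note that $i\ge2$ and $4n\gamma_n^2\le2^i<8n\gamma_n^2$. If tier $i$ is not run, then $nw_i<2^i$. In that case $\gamma_n^2/w_i>1/8$, and the bound is trivial.

Otherwise put $\gamma=T_i^{-1/2}$. Then $m_i\ge4T_i$, and
$$4\gamma_n^2\le\frac{2^i}{m_i}\le\gamma^2\le\frac{2^{i+1}}{m_i}\le\frac{32\gamma_n^2}{w_i}.$$
By the definition of $\gamma_n$,
$$d_{\mathcal F}(\gamma)\le d_{\mathcal F}(2\gamma_n)\le4n\gamma_n^2\le2^i\le m_i\gamma^2 .$$
Apply Lemma 9 to tier $i$, with $\mathcal G=\mathcal F$ and $g=\eta$. By Lemma 7,
$$\mathbb E\,\mathcal E(\hat f)\le\mathbb E\,\ell(\hat f)\lesssim\gamma^2\,\mathbb E\tau+\gamma^{1+\kappa}\lesssim\gamma^{1+\kappa}.$$
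For $\kappa=1$, the last step incurs the extra factor $\log^2(2n)$.

(ii) The upper bound is (i) with $w_i=1$. For the lower bound, put $s=\max\{n^{-1/2},\gamma_n/2\}$. If $s<\gamma_n$, then $d_{\mathcal F}(s)>ns^2$ by the definition of $\gamma_n$. Otherwise $s=n^{-1/2}$, and $d_{\mathcal F}(s)\ge1=ns^2$ by hypothesis. Lemma 11 completes the proof. □

### *5.2. Proof of Theorem 2*

We build one distribution that contains a hard problem at every scale. The rule cannot tell which of them it will be asked to solve.

Put $u_j=(2^j/(nw_j))^{1/2}\le1$. Group the indices $j\in I$ by the integer $l\ge0$ for which $2^{-l-1}<u_j\le2^{-l}$. In each nonempty group, let $j(l)$ be the largest index. Every $j$ in that group has $w_j\le4\cdot2^{j-j(l)}w_{j(l)}$, so $\sum_lw_{j(l)}\ge1/8$.

For each such $l$, put $k_l=2^{j(l)}$ and $s_l=2^{-l}/32$. Choose disjoint sets $G_l\subset\mathcal X_0$ with $|G_l|=k_l$. Spread mass $(1-2^{-\kappa})s_l^\kappa$ uniformly on $G_l$, and put the remaining mass on an easy point. Let $\eta=\pm s_l$ on $G_l$, with independent uniform signs, and let $\eta=1$ elsewhere. Summing a geometric series shows that every realization lies in $\mathrm{TN}(a,\alpha)$.

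Let $n_l$ be the expected number of requests in $G_l$. Since $u_{j(l)}>16s_l$,
$$\sum_l\frac{k_l}{24s_l^2}=n\sum_lw_{j(l)}\frac{u_{j(l)}^2}{24s_l^2}\ge\frac{256}{24\cdot8}\,n>n\ge\sum_ln_l .$$
So $n_l\le k_l/(24s_l^2)$ for some $l$. Fix the signs outside $G_l$ so that this inequality also holds conditionally on them.

Let $\mathcal C$ consist of all classifiers that agree with $\operatorname{sign}\eta$ outside $G_l$. Its VC dimension is $2^{j(l)}$. Lemma 10, with $\zeta=2s_l$, shows that every learner has average excess risk at least $(1-2^{-\kappa})s_l^{1+\kappa}/4\ge c\,u_{j(l)}^{1+\kappa}$. □

### *5.3. Proof of Theorem 3*

*Upper bound.* Put $m=\lfloor n/L\rfloor$ and $\Lambda=C_1(d\ln n+\ln(1/\delta))$, for a large numerical constant $C_1$. We may assume $m\ge\Lambda\ge4$, since the claim is otherwise trivial. The cut-offs of the tiers are then all the powers of two up to $m/4$.

Let $\hat\ell$ denote the empirical version of $\ell$ on the first $N$ triples of a tier. The sets $\{(x,z):z=-h(x)\}$, $h\in\mathcal C$, have VC dimension at most $d$. We use the relative deviation inequalities of Vapnik and Chervonenkis [6, Section 5.1], with a union bound. With probability at least $1-\delta/2$, for all tiers, all $N\le n$ and all $h\in\mathcal C$,
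$$|\hat\ell(h)-\ell(h)|\le\sqrt{\min\{\hat\ell(h),\ell(h)\}\,\Lambda/N}+\Lambda/N.\tag{6}$$

In each tier, let $N$ be the number of completed calls and let $\hat h$ minimize $\hat\ell$. Put $\hat U=\sqrt{\hat\ell(\hat h)\Lambda/N}+\Lambda/N$. The learner returns the minimizer from the tier with the smallest $\hat U$.

By (6), $\ell(\hat h)\le\hat\ell(\hat h)+\hat U$ and $\inf_{\mathcal C}\ell\ge\hat\ell(\hat h)-\hat U$. Also $\hat\ell(\hat h)\le2\inf_{\mathcal C}\ell+2\Lambda/N$. Together with (1), this gives, in every tier,
$$\mathcal E(\hat h)-\nu\le2\hat U,\qquad \hat U\lesssim\sqrt{(\nu+W)\Lambda/N}+\Lambda/N.\tag{7}$$

It remains to find one tier with small $\hat U$. Let $T$ be the largest power of two with
$$\gamma:=T^{-1/2}\ge\max\{\nu^{1-\alpha},\sqrt{\Lambda/m}\}.$$
Then $T\le m/\Lambda$, and $\nu+W\lesssim\gamma^{1+\kappa}$. Put $N_0=\lfloor m/(4\mathbb E\tau)\rfloor\ge1$. Since $\mathbb Ee^{\tau/T}\le\exp((e-1)\mathbb E\tau/T)$, the first $N_0$ calls cost more than $m$ with probability at most $e^{-m/(2T)}\le\delta/2$. Outside this event, Lemma 7 gives
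$$\Lambda/N\lesssim\gamma^{\kappa-1}\Lambda/m\le\gamma^{1+\kappa}.$$
Thus (7) yields $\hat U\lesssim\gamma^\kappa\sqrt{\Lambda/m}$. This is the stated bound, because $\kappa(1-\alpha)=\alpha$ and $\Lambda/m\lesssim\Delta$.

*Lower bound.* Take disjoint countably infinite sets $A_1,\dots,A_d\subset\mathcal X_0$. Let $\mathcal C$ consist of the classifiers $h_\sigma$ that equal $\sigma_j$ on $A_j$ and $1$ elsewhere. Lemma 11 supplies the term $(d/n)^{(1+\kappa)/2}$, with approximation error zero.

For the other term, put $t=\nu^{1-\alpha}/2$ and $b=\sqrt{d/n}/(8t)$. If $b>1/2$, the term already obtained is the larger one. So assume $b\le1/2$.

Choose $K$ points in each $A_j$, spread mass $t^\kappa$ uniformly over these $dK$ points, and put the remaining mass on an easy point. Draw $\sigma$ uniformly. At each chosen $x\in A_j$ let $\eta(x)=t\xi_x$, where the signs $\xi_x$ are independent given $\sigma$, with mean $b\sigma_j$. Every realization lies in $\mathrm{TN}(a,\alpha)$ and has $\inf_{\mathcal C}\mathcal E\le t^{1+\kappa}\le\nu$.

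Given $\sigma$ and the past, the next label at $x\in A_j$ has mean
$$t\tanh\big(S_x\operatorname{artanh}t+\sigma_j\operatorname{artanh}b\big),$$
where $S_x$ is the sum of the earlier labels at $x$. Flipping $\sigma_j$ changes this by at most $2t\operatorname{artanh}b\le3tb$. Since $n(3tb)^2\le d/6$, Lemma 10 applies. We use it with $\hat\sigma_j$ equal to the value of $\hat f$ at a uniformly random chosen point of $A_j$.

A chosen point $x\in A_j$ contributes $\frac{t^{1+\kappa}}{dK}\,\xi_x\sigma_j\mathbb 1[\hat f(x)\ne\sigma_j]$ to $\mathcal E(\hat f)-\mathcal E(h_\sigma)$. If $x$ was never requested, then $\xi_x\sigma_j$ has mean $b$ given $\sigma$ and the record. At most $n$ points are requested. Hence
$$\mathbb E\big[\mathcal E(\hat f)-\mathcal E(h_\sigma)\big]\ge t^{1+\kappa}\left(\frac b4-\frac{2n}{dK}\right).$$
For large $K$, this is at least $c\,\nu^\alpha\sqrt{d/n}$. □

### *5.4. Proofs of Theorem 4 and Corollary 5*

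*Proof of Theorem 4(i).* Let $\mathcal F'$ be a copy of $\mathcal F$. For every constant $z$, the classes $\mathcal F'-z$ and $-\mathcal F'-z$ have margin dimension at most $d_{\mathcal F}$. Indeed, a shattered set lies in $S$. If it is shattered by way of $\eta_\sigma\in\mathcal F$, then its image under $\pi$ is shattered with the same margin by the functions $(\eta_\sigma-\eta_{-\sigma})/2$. On $\mathcal X_0$, these belong to $\mathcal F$.

Consider one point in tier $j$. By Hoeffding's inequality, outside an event of probability at most $n^{-3}$, the mean of batch $l$ is within $t_l/8$ of $\eta(X)$ for every $l$. Call this the good event. On it, batch $l\ge1$ is requested only if $|\eta(X)|\le6t_l$. Therefore
$$\mathbb E\tau\lesssim\ln n\sum_{l\le j}t_l^{\kappa-2}\lesssim t_j^{-\lambda}\ln^2n .$$

On the good event, either $|\hat\eta-\eta(X)|\le t_j/8$, or else $\hat\eta$ and $\eta(X)$ have the same sign and both exceed $t_j$ in absolute value. Define $Z=1$ if $\hat\eta\ge3t_j/4$, $Z=-1$ if $\hat\eta\le t_j/4$, and $Z=0$ otherwise. The good event then implies:

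- $Z=1$ if $\eta(X)\ge t_j$;
- $Z=-1$ if $\eta(X)\le0$;
- $Z(\eta(X)-t_j/2)\ge t_j/8$ if $Z\ne0$.

Whenever $d_{\mathcal F}(t_j/8)$ is finite, apply Lemma 9 with $\mathcal G=\mathcal F'-t_j/2$, $\gamma=t_j/8$ and $q=n^{-3}$. Call the output $g_j^+$, and put
$$E_j^+=\{\eta\ge t_j,\ g_j^+=-1\}\cup\{\eta\le0,\ g_j^+=1\}.$$
Define $g_j^-$ and $E_j^-$ in the same way from $-\hat\eta$, $-\eta$ and $-\mathcal F'$. We obtain
$$\mathbb E\,P_X(E_j^\pm)\lesssim\frac{(d_{\mathcal F}(t_j/8)+1)\ln^3n}{n\,t_j^{\lambda}}.\tag{8}$$

Put $t_*=\psi_n^{1/(1+\kappa)}$. Evaluating the definition of $\psi_n$ at $\gamma_0$ and at $\gamma_0n^{-1/2}$ gives $\psi_n\gtrsim1/n$ and $t_*\gtrsim n^{-1/2}$. Let $j_*$ be the largest $j$ such that tier $j$ is run and $t_j>8t_*$. A tier that is not run has $t_j\lesssim n^{-1/2}\ln n$, so $t_{j_*}\lesssim t_*\ln n$. If no such $j$ exists, the same reasoning gives $1\lesssim t_*\ln n$, and the claim is trivial.

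For $t_*<t\le1$ we have $t^{1+\kappa}>\psi_n$, so the definition of $\psi_n$ forces $d_{\mathcal F}(t)\,t^{1-\lambda}/n\le\psi_n$. Also $t^{1-\lambda}/n\lesssim\psi_n$. For $t\le\gamma_0$ this follows from $d_{\mathcal F}(t)\ge1$, and for $t>\gamma_0$ it follows from $\psi_n\gtrsim1/n$. Hence (8) gives
$$t_j\,\mathbb E\,P_X(E_j^\pm)\lesssim\psi_n\ln^3n\qquad\text{for all }j\le j_*.\tag{9}$$

To classify $x$, find the least $j\le j_*$ with $g_j^+(x)=1$ or $g_j^-(x)=1$. Output $1$ if $g_j^+(x)=1$, and $-1$ otherwise. If there is no such $j$, output $1$.

Suppose that $\eta(x)\ge t_{j_*}$ and that $x$ is misclassified. Let $j$ be least with $\eta(x)\ge t_j$, so that $\eta(x)\le2t_j$. Either $g_j^+(x)=-1$, and then $x\in E_j^+$, or $g_l^-(x)=1$ for some $l\le j$, and then $x\in E_l^-$. The case $\eta(x)\le-t_{j_*}$ is analogous. Therefore
$$\mathcal E(\hat f)\le t_{j_*}P_X(|\eta|<t_{j_*})+2\sum_{l\le j_*}t_l\big(P_X(E_l^+)+P_X(E_l^-)\big).$$
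By (9), its expectation is $\lesssim\psi_n\big((\ln n)^{1+\kappa}+\ln^4n\big)$. □

*Proof of Theorem 4(ii).* Choose $t$ and an integer $1\le k\le d_{\mathcal F}(t)$ such that $t\min\{t^\kappa,k/(nt^\lambda)\}\ge\psi_n/2$. Put $s=t/2$. By Lemma 11, $\mathcal F$ realizes every pattern $s\sigma$ on some points $x_1,\dots,x_k$.

Fix $M$ points of $\mathcal X$, called atoms, with $M$ specified below. Let $S$ be a uniformly random ordered $k$-tuple of distinct atoms, and let $\pi$ map its $j$th member to $x_j$. Draw $\sigma$ uniformly. The learner is told $(S,\pi)$ after the labels have been collected. It suffices to bound the risk averaged over $S$ and $\sigma$, since some fixed $S$ then has at least that Bayes risk.

Suppose first that $\kappa<2$. Take $M=k+\lceil12ns^2\rceil$. Spread mass $s^\kappa$ uniformly over the atoms, and set $\eta_0=s$ on them. Put the remaining mass on one further point, where $\eta_0=1$. The noise condition holds.

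Condition on $\sigma$ with $\sigma_j=1$, and on all members of $S$ but the $j$th. The regression function then does not depend on which of the remaining $M-k+1$ atoms is the $j$th member. So the number $N_j$ of requests at that member satisfies
$$\mathbb E[N_j\mid\sigma_j=1]\le\frac n{M-k+1}\le\frac1{12s^2}.$$
Lemma 10 with $\zeta=2s$ gives average risk at least
$$\frac{s^{1+\kappa}k}{4M}\gtrsim t^{1+\kappa}\min\left\{1,\frac k{nt^2}\right\}\ge\frac{\psi_n}2 .$$

Now suppose that $\kappa\ge2$. Take $M=\lceil\max\{2n,ks^{-\kappa}\}\rceil$, the uniform marginal on the atoms, and $\eta_0=1$. The noise condition holds because $k/M\le s^\kappa$.

Given $\sigma$, the record, and the roles of the atoms requested so far, the roles of the other atoms are exchangeable. Hence the $j$th member of $S$ is requested with probability at most $n/M\le1/2$. If it is not requested, then $\sigma_j$ is still uniform given the learner's information. The average risk is thus at least $sk/(4M)\gtrsim t\min\{t^\kappa,k/n\}\ge\psi_n/2$. □

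*Proof of Corollary 5.* For (a) we have $\lambda=2-\kappa$. Fix $t\le1$ with $d_{\mathcal F}(t)\ge1$, and put $m=\min\{n,\lfloor d_{\mathcal F}(t)/t^2\rfloor\}\ge1$. The term for $t$ in the definition of $\psi_n$ is at most $2(m/n)t^{1+\kappa}$. By Lemma 11, $t^{1+\kappa}\lesssim R_m^\star(\mathcal F)$.

For (b), the two expressions in the minimum are comparable at $t=n^{-1/(p+\lambda+\kappa)}$, and $\lambda+\kappa=\max\{2,\kappa\}$. Below this value, the term is of order $t^{1+\kappa}$. Above it, the term is of order $t^{1-p-\lambda}/n$ as long as $d_{\mathcal F}(t)\ge1$. Both are monotone in $t$. So the supremum is attained, up to constants, at the crossing point or at a constant value of $t$. □
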